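# The Entropy Production Cost of Evidence in Autonomous Classifiers with Passive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receptor feels its input only as a bounded shift of free energies, so it must accumulate evidence to classify that input reliably. We determine how much entropy production this takes. We consider finite Markov networks with time-independent rates, an input-independent preparation, and a readout of the final state. The input is passive: it shifts the free energies of states and barriers within a range $\Delta$ and drives no cycle. For every such network, we prove an explicit inequality showing that each nat of evidence costs at least $\kappa=1/\sinh^2(\Delta/2)$ to leading order, and we construct networks that attain this price. As the error probability $\epsilon$ tends to zero, the least entropy production is asymptotically $(1-\eta)\kappa\ln(1/\epsilon)$ for every $\Delta$ if the classifier may abstain with probability $\eta>0$. Without abstention, it is $\kappa\ln(1/\epsilon)$ when $\sinh\Delta\le1/2$, and otherwise we locate the coefficient between $\kappa$ and $\kappa+1$. We also show that the Fisher information about the logarithm of a concentration, sensed by $N$ binding sites at entropy production $\Sigma$, is at most $N^2\Sigma/2$ to leading order. None of the bounds involves the network size, the observation time, or the dynamical activity.

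---

*Introduction.—* Electronic and biochemical classifiers spend free energy to reach their decisions, and a basic task for the thermodynamics of computation is to say how much a given accuracy requires. The subject goes back to Landauer [1], and stochastic thermodynamics now supplies its tools [2]. Hasegawa [3] posed the question for Markov networks whose rates depend on the class, and bounded the error by entropy production and by dynamical activity; see also Ref. [4]. His entropy production bound assumes nothing about how the class enters the rates. However, it becomes vacuous at a finite cost, and it does not express that similar inputs are harder to separate than dissimilar ones.

Cells face exactly this difficulty. A ligand does not power its receptor, and two ligands or two concentrations may differ by a fraction of $k_BT$. Following Hopfield [5] and Berg and Purcell [6], the cost of overcoming this limitation has been studied for particular readout networks [7–9], for time averages of receptor occupancy [10], and for stationary proofreading networks with a single unbound state [11,12]. For arbitrary networks, response theory bounds the effect of an infinitesimal shift of *barriers* by the entropy production [13–15]. A ligand also shifts the energies of *states*. In a steady state, this merely reweights the distribution [16]. At finite times, the recent general bound of Aslyamov and Esposito [17, Eq. (24)] charges it to the dynamical activity, which can be made arbitrarily large without dissipation.

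Here, we prove a bound in terms of entropy production alone that holds for finite shifts of both energies and barriers [Eqs. (3) and (4)]. We show that its leading coefficient is optimal, and obtain the cost of reliable classification [Eqs. (7) and (8)] and a limit on concentration sensing [Eq. (9)]. The main new step is an identity for time-independent rates: up to a bounded term, an energy shift acts as a barrier shift whose size is set by the state at one randomly chosen time.

*Methods.—* We consider a continuous-time Markov process $z_t$ on a finite state space. Each channel $e$ joins two states $\mu$ and $\nu$ and has positive, time-independent rates $W^e_{\nu\mu}$ (from $\mu$ to $\nu$) and $W^e_{\mu\nu}$. Parallel channels are allowed. The rates depend on the class $y\in\{0,1\}$, but the initial distribution $p_0$ does not. The prediction is a function of $z_\tau$, whose distribution is $p^{(y)}$. Any memory that records the trajectory is part of the network.

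We set $k_B=1$. A jump from $\mu$ to $\nu$ releases the heat $\ln(W^e_{\nu\mu}/W^e_{\mu\nu})$. The entropy production $\Sigma^{(y)}$ is the mean heat over $[0,\tau]$ plus the change of Shannon entropy. Let $\mathbb P$ be the law of the trajectory for class 0. Let $\tilde{\mathbb P}$ be the law obtained by running the same rates from $p^{(0)}$ and reversing the trajectory. With $D$ denoting relative entropy and $\sigma=\ln(d\mathbb P/d\tilde{\mathbb P})$ the stochastic entropy production, we have [2]

$$\Sigma^{(0)}=\mathbb E[\sigma]=D(\mathbb P\|\tilde{\mathbb P}).\tag{1}$$

We call the input *passive with contrast at most* $\Delta$ if

$$W^{e,(1)}_{\nu\mu}=W^{e,(0)}_{\nu\mu}\,e^{\phi_\mu-\phi_e},\tag{2}$$

where all the numbers $\phi_\mu$ and $\phi_e$ lie in one interval of length $\Delta$. They are the free-energy shifts of the states and of the transition states. Equation (2) leaves every cycle affinity unchanged, and the definition is symmetric in the two classes.

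For example, take one binding site coupled to an arbitrary driven network, and let the concentration rise from $c_0$ to $c_1=e^\Delta c_0$. Only the binding rates change. This is Eq. (2) with $\phi=\Delta$ on empty states and on channels between two empty states, and $\phi=0$ elsewhere. Exchanging "empty" and "bound" describes two ligands whose unbinding rates differ by the factor $e^\Delta$. With $N$ sites, cooperative or not, the contrast is at most $N\Delta$.

*Results.—* Throughout, the networks are those just described, and we write

$$\gamma=1+\ln2,\qquad \kappa=\frac1{\sinh^2(\Delta/2)},\qquad L=\ln\frac1\epsilon .$$

**Theorem 1.** *Let the input be passive with contrast at most $\Delta$. For any trajectory law $Q$ with final distribution $Q_\tau$,*

$$\sqrt{D(Q_\tau\|p^{(1)})+\gamma}\;\le\;\cosh\frac\Delta2\,\sqrt{D(Q\|\mathbb P)+\gamma}+\sinh\frac\Delta2\,\sqrt{D(Q\|\tilde{\mathbb P})+\gamma}.\tag{3}$$

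*In particular, the choice $Q=\mathbb P$ gives*

$$D(p^{(0)}\|p^{(1)})\le\mathcal E(\Sigma^{(0)},\Delta),\qquad \mathcal E(\Sigma,\Delta)\equiv\Big(\sqrt\gamma\cosh\frac\Delta2+\sqrt{\Sigma+\gamma}\,\sinh\frac\Delta2\Big)^2-\gamma.\tag{4}$$

*The same statements hold with the classes exchanged.*

The proof is in Appendixes A and B of the End Matter. The left-hand side of Eq. (4) is the evidence held by the final state. For large $\Sigma$, we have $\mathcal E=\Sigma/\kappa+O(\sqrt\Sigma)$.

The Bretagnolle–Huber inequality [18] bounds the total variation distance by $\sqrt{1-e^{-D}}$. Hence, for equal priors, the average error obeys

$$P^{\rm ave}_{\rm err}\ge\frac12\left(1-\sqrt{1-e^{-\mathcal E(\min_y\Sigma^{(y)},\,\Delta)}}\right).\tag{5}$$

This bound is positive at every finite cost, and it tends to $1/2$ as $\Delta\to0$ at fixed cost. It also covers the classification of many data points, the second scenario of Ref. [3]. For equal class priors, the average error is the mean of $\frac12[P_{\rm err}(v)+P_{\rm err}(v')]$ under any coupling of the data points $v$ and $v'$ of the two classes. Equation (5) applies to each passive pair, with its own contrast.

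Equation (3) constrains individual runs as well. Suppose that class 1 is reported as 0 with probability at most $\epsilon$. Then, for $0<\delta<1$,

$$\mathbb P\big[\text{output }0\ \text{ and }\ \sigma\le(1-\delta)^2\kappa L\big]\le 2e\,\epsilon^{\,\delta^2e^{-\Delta}}.\tag{6}$$

Thus, for small $\epsilon$, nearly every successful run pays the full price. The derivation is in Appendix B.

We next ask whether the price can be attained. We allow a third output, "abstain". Let $\mathcal C_\eta(\epsilon)$ be the infimum of $\max_y\Sigma^{(y)}$ over all networks with a passive input of contrast at most $\Delta$ that, for each class, give the wrong label with probability at most $\epsilon$ and abstain with probability at most $\eta$.

**Theorem 2.** *For every $\Delta>0$ and $0<\eta<1$,*

$$\lim_{\epsilon\to0}\frac{\mathcal C_\eta(\epsilon)}{\ln(1/\epsilon)}=(1-\eta)\,\kappa.\tag{7}$$

*Without abstention,*

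$$\lim_{\epsilon\to0}\frac{\mathcal C_0(\epsilon)}{\ln(1/\epsilon)}=\kappa\qquad\text{if }\sinh\Delta\le\tfrac12.\tag{8}$$

*For larger $\Delta$, the lower and upper limits of the ratio in Eq. (8) lie in $[\kappa,\kappa+1]$. The lower bounds hold for each class separately. All these statements remain true if the networks are restricted to the single-site receptors described after Eq. (2).*

The proof is in Appendix C. Equation (7) shows that the coefficient of $\Sigma$ in Eq. (4) is optimal for every $\Delta$.

For a single site, $\kappa=4c_0c_1/(c_1-c_0)^2$, and Eq. (8) covers concentration ratios up to $(1+\sqrt5)/2$. For concentrations that differ by 10%, each further factor of $e$ in reliability asymptotically costs $440\,k_B$. At $P^{\rm ave}_{\rm err}=10^{-4}$, Eq. (5) already requires more than $1300\,k_B$.

Finally, we consider estimation. Let the rates be $W^e_{\nu\mu}e^{\theta(\phi_\mu-\phi_e)}$ with $0\le\phi\le N$, and let $p_0$ be independent of $\theta$. This includes $N$ binding sites with $\theta=\ln c$. Let $\mathcal F=\sum_\mu(\partial_\theta p_\mu)^2/p_\mu$ be the Fisher information of the final distribution, and let $\Sigma$ be the entropy production at the same $\theta$.

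**Theorem 3.** *For every such family,*

$$\sqrt{\mathcal F}\le N\left(1+\sqrt{\frac{\Sigma+\ln2}{2}}\right).\tag{9}$$

*There are such families with $\Sigma\to\infty$ and $\mathcal F/\Sigma\to N^2/2$.*

The proof is in Appendix D. By the Cramér–Rao inequality, an unbiased estimate of $\ln c$ has variance at least $2/(N^2\Sigma)$ to leading order in $\Sigma$. This holds however many readout molecules are used and however long the network integrates.

*Discussion.—* If only barriers shift, the coefficient $\sinh^2(\Delta/2)$ can be read off from the quadratic large-deviation bound of Gingrich *et al.* [19], and Eq. (9) follows from the known response bounds [15,17]. Those arguments work channel by channel and allow time-dependent rates. For that reason, they cannot cover energy shifts. An external agent can copy the receptor state quasistatically into one memory bit after another [9], and so collect unlimited evidence with $\Sigma^{(0)}\to0$. Our proof uses the time independence of the rates in Lemma 2.

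Passivity and bounded contrast also matter. An input that drives a cycle can itself power the classifier while $\Sigma^{(0)}=0$. An unlimited number of sites gives unlimited evidence at equilibrium.

To pass from infinitesimal to finite shifts, we vary the exponents of an exponential moment along with the dynamics, as Gross did for hypercontractivity [20]. Our optimal networks first make a cheap guess and then verify it, an idea from sequential analysis [21]. They have $O(L^2)$ states and some very fast transitions. Limits on size or speed could raise the cost, but the lower bounds would still hold.

*Conclusion.—* For autonomous Markov classifiers with a passive input of contrast $\Delta$, the asymptotic price of a nat of evidence is $1/\sinh^2(\Delta/2)$. This fixes the leading cost of reliable classification at every contrast when abstention is allowed, and for $\sinh\Delta\le1/2$ when it is not. We have not determined the exact coefficient for stronger contrast without abstention.

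---

## End Matter

*Appendix A: Response to barrier and energy shifts.—* In Appendixes A and B, we assume $0<\phi<\Delta$ for all states and channels. This loses nothing, since we may add a constant to $\phi$, enlarge $\Delta$ slightly, and take a limit.

We also let $p_0$ and the starting distribution $q$ of the backward process be arbitrary strictly positive distributions. To recover the general case, mix a fraction $\delta$ of the uniform distribution into $p_0$ and into $q=p^{(0)}$. The divergences on the right of Eq. (3) increase by at most $-\ln(1-\delta)$, and the left side is lower semicontinuous as $\delta\to0$.

For $0\le\theta\le1$, let $\mathbb P_\theta$ and $\tilde{\mathbb P}_\theta$ be the forward and backward laws for the rates $W^{e,(0)}_{\nu\mu}e^{\theta(\phi_\mu-\phi_e)}$. In this appendix, $W$ denotes these rates. For $0\le\lambda\le1$ and a function $h$ of the state, define

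$$Z(\theta,\lambda,h)=\int \mathbb P_\theta^{\,1-\lambda}\,\tilde{\mathbb P}_\theta^{\,\lambda}\,e^{h(z_\tau)}=g^{\mathsf T}e^{\tau M}f.\tag{A1}$$

Here the integral runs over trajectories, $f=p_0^{1-\lambda}$, $g=q^\lambda e^h$, and $M=\sum_eM_e$. The matrix $M_e$ is supported on the two ends of $e$, with

$$(M_e)_{\nu\mu}=(W^e_{\nu\mu})^{1-\lambda}(W^e_{\mu\nu})^{\lambda},\qquad (M_e)_{\mu\mu}=-W^e_{\nu\mu},$$

and likewise with $\mu$ and $\nu$ exchanged. Let $Q_*$ be the normalized integrand of Eq. (A1), and let $\mathbb E_*$ be its expectation.

Let $\mathcal S_e$ be the number of jumps through $e$, minus the time integral of the rate $W$ of leaving the current state through $e$. If both rates of $e$ are multiplied by $e^s$, then $\mathcal S_e$ is the derivative at $s=0$ of both $\ln\mathbb P_\theta$ and $\ln\tilde{\mathbb P}_\theta$.

**Lemma 1.** *Let $Q'\propto\psi(z_t)\,Q_*$ for a fixed time $t$ and a positive function $\psi$. Then*

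$$\sum_e|\mathbb E_{Q'}\mathcal S_e|\le\sqrt{D(Q'\|\mathbb P_\theta)\,D(Q'\|\tilde{\mathbb P}_\theta)}.\tag{A2}$$

*Proof.* The law $Q'$ is Markov, with positive marginals $\varrho_s$. Its jump rates are $(M_e)_{\nu\mu}H_s(\nu)/H_s(\mu)$, where $H_s>0$ is the total weight of the remaining trajectory given the state at time $s$.

Fix $s$ and $e$. Let $k_+$ and $k_-$ be the two fluxes of $Q'$ through $e$, and put $a=W^e_{\nu\mu}\varrho_s(\mu)$ and $b=W^e_{\mu\nu}\varrho_s(\nu)$. The form of the jump rates gives $k_+k_-=ab$. We may therefore write

$$a=me^{\alpha},\quad b=me^{-\alpha},\quad k_\pm=me^{\pm\beta},\quad \omega=\cosh\alpha-\cosh\beta .$$

Then $\mathbb E_{Q'}\mathcal S_e=\int(k_++k_--a-b)\,ds=-\int2m\omega\,ds$.

Put $\Psi(k,a)=k\ln(k/a)-k+a$. We apply the standard formula for the relative entropy of jump processes to $Q'$ and to its time reversal, which exchanges $k_+$ and $k_-$. Dropping the nonnegative endpoint terms $D(\varrho_0\|p_0)$ and $D(\varrho_\tau\|q)$ gives

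$$D(Q'\|\mathbb P_\theta)\ge\int\sum_ed_e\,ds,\qquad D(Q'\|\tilde{\mathbb P}_\theta)\ge\int\sum_e\tilde d_e\,ds,$$

where

$$d_e=\Psi(k_+,a)+\Psi(k_-,b)=2m[(\beta-\alpha)\sinh\beta+\omega],$$

$$\tilde d_e=\Psi(k_-,a)+\Psi(k_+,b)=2m[(\beta+\alpha)\sinh\beta+\omega].$$

Hence

$$\frac{d_e\tilde d_e}{4m^2}-\omega^2=2\omega\beta\sinh\beta-(\alpha^2-\beta^2)\sinh^2\beta .$$

The function $u\mapsto\cosh\sqrt u$ is convex, so $\omega\ge(\alpha^2-\beta^2)\sinh\beta/(2\beta)$. Multiplying by $2\beta\sinh\beta\ge0$ shows that the right-hand side above is nonnegative. Thus $|2m\omega|\le(d_e\tilde d_e)^{1/2}$, and the Cauchy–Schwarz inequality in $s$ and $e$ gives Eq. (A2). ∎

**Lemma 2.** *Let $\bar\phi=\tau^{-1}\int_0^\tau\phi_{z_t}\,dt$. At fixed $\lambda$ and $h$,*

$$\partial_\theta\ln Z=\frac1\tau\int_0^\tau\mathbb E_*\Big[\sum_e(\phi_{z_t}-\phi_e)\mathcal S_e\Big]dt+\mathbb E_*\big[\bar\phi-\lambda\phi_{z_0}-(1-\lambda)\phi_{z_\tau}\big].\tag{A3}$$

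*Proof.* With $\Phi=\mathrm{diag}(\phi_\mu)$,

$$\partial_\theta M=(1-\lambda)M\Phi+\lambda\Phi M-\sum_e\phi_eM_e .$$

Let $U(t)$, $U_1(t)$ and $U_2(t)$ equal $g^{\mathsf T}e^{(\tau-t)M}Oe^{tM}f$ for $O=\Phi$, $\Phi M$ and $M\Phi$, respectively. Then $U=Z\,\mathbb E_*\phi_{z_t}$ and $\dot U=U_1-U_2$. Duhamel's formula gives

$$\partial_\theta Z=\int_0^\tau[\lambda U_1+(1-\lambda)U_2]\,dt-Z\sum_e\phi_e\,\mathbb E_*\mathcal S_e .$$

Now multiply all rates by $e^s$, so that $M$ becomes $e^sM$, and differentiate $U(t)$ at $s=0$. Comparing the matrix and trajectory expressions gives

$$tU_1+(\tau-t)U_2=Z\,\mathbb E_*\Big[\phi_{z_t}\sum_e\mathcal S_e\Big].$$

Finally,

$$\lambda U_1+(1-\lambda)U_2=\frac{tU_1+(\tau-t)U_2}{\tau}+\Big(\lambda-\frac t\tau\Big)\dot U .$$

By integration by parts, the last term integrates to $\tau^{-1}\int_0^\tau U\,dt-\lambda U(0)-(1-\lambda)U(\tau)$. This proves Eq. (A3). ∎

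**Lemma 3.** *With $X=D(Q_*\|\mathbb P_\theta)$ and $\tilde X=D(Q_*\|\tilde{\mathbb P}_\theta)$,*

$$|\partial_\theta\ln Z|\le\Delta\sqrt{(X+\gamma)(\tilde X+\gamma)}.\tag{A4}$$

*Proof.* Fix $t$. Given the trajectory, toss a coin $\xi\in\{0,1\}$ with mean $\phi_{z_t}/\Delta$. Let $\pi_i$ be the probability of $\xi=i$, and let $Q_i$ be $Q_*$ conditioned on this outcome. Each $Q_i$ has the form required in Lemma 1, and

$$\mathbb E_*\Big[\sum_e(\phi_{z_t}-\phi_e)\mathcal S_e\Big]=\sum_{i=0,1}\pi_i\sum_e(i\Delta-\phi_e)\,\mathbb E_{Q_i}\mathcal S_e,\qquad|i\Delta-\phi_e|\le\Delta .$$

The mutual information $I$ between the coin and the trajectory is at most $\ln2$. Moreover,

$$\sum_i\pi_iD(Q_i\|\mathbb P_\theta)=X+I,\qquad\sum_i\pi_iD(Q_i\|\tilde{\mathbb P}_\theta)=\tilde X+I .$$

By Lemma 1 and the Cauchy–Schwarz inequality, the first term of Eq. (A3) has absolute value at most $\Delta[(X+\ln2)(\tilde X+\ln2)]^{1/2}$. The second has absolute value at most $\Delta$. The inequality $\sqrt{ab}+1\le\sqrt{(a+1)(b+1)}$ completes the proof. ∎

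*Appendix B: Derivation of the evidence bound.—* We prove Eq. (3), assuming that its right-hand side is finite. Define positive functions $x(\theta)$ and $\tilde x(\theta)$ by

$$x'=\frac\Delta2\tilde x,\qquad\tilde x'=\frac\Delta2x,\qquad x(0)^2=D(Q\|\mathbb P_0)+\gamma,\qquad\tilde x(0)^2=D(Q\|\tilde{\mathbb P}_0)+\gamma .$$

Then $x(1)$ is the right-hand side of Eq. (3). Define weights $A(\theta)$ and $B(\theta)$, with $n=A+B$, by the linear equations

$$A'=-\frac\Delta2\,n\,\frac{\tilde x}{x},\qquad B'=-\frac\Delta2\,n\,\frac{x}{\tilde x},\qquad A(1)=1,\quad B(1)=0.$$

The sum $n$ solves a scalar linear equation and is positive. Hence $A$ and $B$ are decreasing and nonnegative on $[0,1]$. Direct differentiation shows that $Ax^2+B\tilde x^2$ is constant, so it equals $x(1)^2$.

Fix a function $u$ of the final state, and put

$$G(\theta)=\min_{Q'}\Big\{A\big[D(Q'\|\mathbb P_\theta)+\gamma\big]+B\big[D(Q'\|\tilde{\mathbb P}_\theta)+\gamma\big]-\mathbb E_{Q'}u\Big\}.$$

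By the Gibbs variational principle, the minimizer is $Q_*$ with $\lambda=B/n$ and $h=u/n$, and

$$G=n\big[\gamma-\ln Z(\theta,B/n,u/n)\big].$$

This expression is smooth. Its partial derivatives with respect to $A$ and $B$ are $X+\gamma$ and $\tilde X+\gamma$. Lemma 3 therefore gives

$$G'=A'(X+\gamma)+B'(\tilde X+\gamma)-n\,\partial_\theta\ln Z\le-\frac{n\Delta}2\left[\sqrt{\frac{\tilde x}{x}(X+\gamma)}-\sqrt{\frac{x}{\tilde x}(\tilde X+\gamma)}\right]^2\le0 .$$

Using $Q$ as a trial law at $\theta=0$, we obtain

$$\gamma-\ln\sum_\mu p^{(1)}_\mu e^{u(\mu)}=G(1)\le G(0)\le x(1)^2-\mathbb E_Qu .$$

The supremum over $u$ of $\mathbb E_Qu-\ln\sum_\mu p^{(1)}_\mu e^{u(\mu)}$ is $D(Q_\tau\|p^{(1)})$. This proves Eq. (3), and Eq. (4) follows from Eq. (1). ∎

For Eq. (6), let $e^{-J}>0$ be the probability of the event there, and let $Q$ be $\mathbb P$ conditioned on that event. Then

$$D(Q\|\mathbb P)=J,\qquad D(Q\|\tilde{\mathbb P})\le J+(1-\delta)^2\kappa L,\qquad D(Q_\tau\|p^{(1)})\ge L.$$

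Equation (3) and the subadditivity of the square root give $\sqrt L\le e^{\Delta/2}\sqrt{J+\gamma}+(1-\delta)\sqrt L$. Since $e^\gamma=2e$, this rearranges to Eq. (6).

*Appendix C: Optimal classifiers.—* For the lower bounds in Theorem 2, consider the set of states with output $y$. It has probability at least $1-\eta-\epsilon$ under class $y$ and at most $\epsilon$ under the other class. Hence

$$D(p^{(y)}\|p^{(1-y)})\ge(1-\eta-\epsilon)L-\ln2 .$$

Equation (4) gives $\Sigma^{(y)}\ge(1-\eta)\kappa L-O(\sqrt L)$, including the case $\eta=0$.

For the upper bounds, set $\tau=1$ and $R=e^\Delta$, so that $1/\kappa=(R-1)^2/(4R)$. Fix $K>\kappa$ and a small $\delta>0$, and let $L\to\infty$. The constants $C$ below do not depend on $L$.

**Components.** Give each state and each channel a color, 0 or 1. Input $y$ raises the free energy of every object of color $y$ by $\Delta/2$. This input is passive with contrast $\Delta$, and each actual rate is within a factor $\sqrt R$ of its *base* rate. Unspecified colors are arbitrary.

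A *ladder* of size $m$ and speed $k$ has sites $-m,\dots,m$, all of color 0. Neighboring sites are joined by two channels. The channel of color 0 has base rates $2k$ upward and $k$ downward, and the channel of color 1 has the opposite bias. The top site has an exit labeled 1 and the bottom site has an exit labeled 0, each with base rate $k$.

Under input $y$, the total rates favor exit $y$ by the ratio $\zeta=(2\sqrt R+1)/(\sqrt R+2)>1$. Gambler's-ruin estimates give the following facts.

- From the center, the wrong exit is taken with probability at most $C\zeta^{-m}$.
- From any site, the mean number of jumps before exit is at most $Cm$, and the mean time is at most $Cm/k$.

Each jump inside a ladder releases the heat $\pm\ln2$.

*Arm $y$* is a path with sites $0,\dots,\ell$ and a forward exit from site $\ell$. Put

$$S=KL,\qquad F=1/L,\qquad\rho=S/F^2 .$$

Under input $y$, the forward rates (including the exit) are $\rho e^{F/2}$, and the backward rates are $\rho e^{-F/2}$. Under the other input, these rates are multiplied by $r$. Giving the states color $1-y$ and the channels color $y$ makes $r=R$. The opposite coloring makes $r=1/R$.

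Under input $y$, the free walk with these rates has velocity $(1+o(1))S/F$, of order $L^2$. By Kolmogorov's inequality, its fluctuations on $[0,1]$ are $O(L^{3/2})$ in probability. Reflection at site 0 shifts the walk by at most a geometric variable of mean $O(L)$.

Both networks below start at the center of a *guess ladder* of size $\lceil\sqrt L\rceil$ and speed $L^2$. Its exit $y$ leads to site 0 of arm $y$, with a reverse base rate $w$. A channel whose reverse base rate is $w$ is crossed backward at most $Cw$ times on average. The guess is correct, and is made in time $o(1)$, with probability $1-o(1)$.

Once parallel channels are merged, each network is a tree. The heat released outside the ladders is therefore the sum of the heats along the path from the initial to the final state. Each step along an arm contributes $F$. The Shannon entropy changes by $O(\ln L)$, and the guess ladder contributes a mean heat $O(\sqrt L)$.

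**With abstention.** Take $r=1/R$, $\ell=\lceil(1-\delta)S/F\rceil$ and $w=e^{-\sqrt L}$. The exit of arm $y$ leads to a terminal state with output $y$, also with reverse base rate $w$. All other states abstain. The correct terminal state is occupied at time 1 with probability $1-o(1)$. The heat count above gives $\Sigma^{(y)}\le S+O(\sqrt L)$.

An error requires crossing the wrong arm. The mean number of jumps from its site 0 to its site 1 is at most $C\rho$. After each such jump, the walk is free until it reaches site 0 or $\ell$. For $s>0$, Doob's inequality bounds the probability that a free walk advances $\ell-1$ sites within unit time by

$$\exp\Big\{-sF(\ell-1)+2r\rho\big[\cosh(F/2+sF)-\cosh(F/2)\big]\Big\}\le Ce^{-S[s(1-\delta)-rs(1+s)]}.$$

With $s=(R-1)/2$, we have $s-rs(1+s)=1/\kappa$. The error is thus at most $C\rho\,e^{-S(1/\kappa-\delta R/2)}$. For small $\delta$ and large $L$, this is below $e^{-L}$.

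Finally, put initial probability $\eta'<\eta$ on an isolated abstaining state. This multiplies the entropy production by $1-\eta'$. Letting $\eta'\to\eta$ and $K\to\kappa$ proves Eq. (7).

**Without abstention.** Take $r=R$ and $\ell=\lceil(1+\delta)S/F\rceil$. Set $w=e^{-\sqrt L}$ if $\sinh\Delta\le1/2$, and $w=e^{-(1+\delta)L}$ otherwise.

The exit of each arm leads to the center of its own *backup ladder*, of size $\lceil2L/\ln\zeta\rceil$ and speed $e^{2L}$. Exit $y$ of a backup leads to a terminal state with output $y$. The entrance and the exits of each backup have reverse base rate $e^{-2L}$. The states of arm $y$ have output $y$, and the outputs inside ladders are arbitrary.

A correct guess stays below site $\ell$ until time 1 with probability $1-o(1)$. Hence the mean number of visits to the backups is $o(1)$. The mean heat of a visit, including its entrance and exit, is $O(L)$. Therefore

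$$\Sigma^{(y)}\le(1+\delta)S+\ln(1/w)+o(L).\tag{C1}$$

We bound the error for input 1; the argument for input 0 is the same. The backups can cause an error in three ways.

- An entrance or exit is crossed backward. This has probability at most $Ce^{-2L}$.
- The wrong exit is taken. This has probability at most $Ce^{-2L}$.
- The process is inside a backup at time 1. Apart from backward crossings, this has probability at most the entrance rate $C\rho$ times the mean residence time $CLe^{-2L}$.

It remains to bound the probability $P_\times$ that no backup has been entered and that the process is in the guess ladder or in arm 0 at time 1.

First suppose $\sinh\Delta\le1/2$. Let $\mathcal L$ be the generator of the process killed on entering a backup. Put

$$s=\frac{R-1}{2R},\qquad\Lambda=RS\,s(1-s)=\frac S2\sinh\Delta .$$

Define $V=e^{-sFj}$ at site $j$ of arm 0, and $V=e^{-Fj/2}$ at site $j$ of arm 1. On the guess ladder, let $V=1+2\Lambda t_{\rm exit}$, where $t_{\rm exit}=O(L^{-3/2})$ is the mean exit time. For large $L$, we have $1\le V\le2$ there. We claim that $\mathcal LV\le-\Lambda V$ everywhere.

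- On the guess ladder, $\mathcal LV=-2\Lambda\le-\Lambda V$.
- Inside arm 0, the inequality $2(\cosh a-\cosh b)\ge a^2-b^2$ for $|a|\ge|b|$ gives
$$\mathcal LV/V=2R\rho\big[\cosh(F/2-sF)-\cosh(F/2)\big]\le-RS\,s(1-s)=-\Lambda .$$
- Inside arm 1, the same calculation gives $\mathcal LV/V\le-S/4\le-\Lambda$. This is the only use of $\sinh\Delta\le1/2$.
- At site $\ell$, killing replaces the forward step and only lowers $\mathcal LV$.
- At site 0, the missing backward step removes a positive term of order $L^2$, while the channel to the guess ladder adds at most $Cw$.

Thus the mean of $V$ over surviving trajectories at time 1 is at most $2e^{-\Lambda}$. On the guess ladder and on arm 0, $V\ge e^{-sF\ell}$. Since $\Lambda-sS=S/\kappa$,

$$P_\times\le2e^{-\Lambda+sF\ell}\le Ce^{-S(1/\kappa-\delta/2)} .$$

If $\sinh\Delta>1/2$, we also kill the process when it enters arm 1, so that no estimate on that arm is needed. Trajectories that return from arm 1 add at most $Cw=Ce^{-(1+\delta)L}$ to $P_\times$.

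In both cases, the total error is below $e^{-L}$ for small $\delta$ and large $L$. Letting $\delta\to0$ and $K\to\kappa$ in Eq. (C1) gives the coefficients $\kappa$ and $\kappa+1$, respectively.

**Realization by one binding site.** In the single-site receptors described after Eq. (2), a channel has color 1 exactly when both of its ends do. We can impose this rule on the networks above.

Replace each channel $e$, with base rates $w_+$ from $\mu$ to $\nu$ and $w_-$ backward, by a path $\mu,e_1,e_2,\nu$. The states $e_1$ and $e_2$ and the middle channel take the color of $e$. The two outer channels take the colors required by the rule. The base rates are $kw_+$ for $\mu\to e_1$, $kw_-$ for $\nu\to e_2$, $kk'$ for the reverses of these two steps, and $k'$ in both directions between $e_1$ and $e_2$.

Let $k'\to\infty$ and then $k\to\infty$. The rates of complete passages tend to the original rates for both inputs, whatever the outer colors are. A complete passage releases the original heat. An unfinished passage at time 1 has probability $O(1/k')$ and heat $O(\ln k')$. Hence the final distributions and the entropy productions converge to those of the original network. Our error and abstention estimates are strict, so they persist. The new network also has no parallel channels. This completes the proof of Theorem 2. ∎

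*Appendix D: Derivation of the Fisher information bound.—* Let $u$ be a function of the final state with $\mathbb E u^2=1$. After multiplication by $Z$, Eq. (A3) is linear in $f$ and $g$, so it holds without positivity assumptions. Taking $\lambda=0$ and $g=u$ gives

$$\partial_\theta\mathbb Eu=\frac1\tau\int_0^\tau\mathbb E\Big[u\sum_e(\phi_{z_t}-\phi_e)\mathcal S_e\Big]dt+\mathbb E\big[u(\bar\phi-\phi_{z_\tau})\big].\tag{D1}$$

The last term is at most $N$.

Fix $t$, and toss a coin $\xi\in\{0,1\}$ with mean $\phi_{z_t}/N$. Consider the Markov process whose state is $z_s$ before time $t$ and $(z_s,\xi)$ afterward. Its jumps produce the entropy $\Sigma+I(\xi;z_t)-I(\xi;z_\tau)\le\Sigma+\ln2$. For any function $v(z_\tau,\xi)$ and any weights $|a_e|\le1$, we have

$$\Big(\mathbb E\Big[v\sum_ea_e\mathcal S_e\Big]\Big)^2\le\frac{\Sigma+\ln2}2\,\mathbb Ev^2.\tag{D2}$$

This is the usual response argument [15,17], applied to the enlarged process. Let $j_\pm$ be its fluxes, and let $\chi_s$ be the conditional mean of $v$ given its state at time $s$. The covariance of the martingales $\chi_s$ and $\sum_ea_e\mathcal S_e$ is $\int\sum a_e(j_+-j_-)\nabla\chi\,ds$, where $\nabla\chi$ is the change of $\chi_s$ across a channel. The quadratic variation of $\chi_s$ gives $\int\sum(j_++j_-)(\nabla\chi)^2ds\le\mathbb Ev^2$. Equation (D2) then follows from the Cauchy–Schwarz inequality and

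$$\frac{(j_+-j_-)^2}{j_++j_-}\le\frac12(j_+-j_-)\ln\frac{j_+}{j_-}.$$

Given the trajectory, $\phi_{z_t}-\phi_e$ is the mean of $\frac N2(2\xi-1)+\frac N2(1-2\phi_e/N)$. We apply Eq. (D2) twice: with $v=(2\xi-1)u$ and $a_e=1$, and with $v=u$ and $a_e=1-2\phi_e/N$. The first term of Eq. (D1) is thus at most $N\sqrt{(\Sigma+\ln2)/2}$. The supremum of $\partial_\theta\mathbb Eu$ over $u$ is $\sqrt{\mathcal F}$, which proves Eq. (9).

For sharpness, take $\tau=1$ and a walk on $\{-m,\dots,m\}$ started at 0, with rates $\rho e^{\pm F/2}$ at $\theta=0$. Let $\phi=N$ on states and $\phi=0$ on channels. As $m\to\infty$, the final position has mean $\bar z=2\rho\sinh(F/2)$, response $N\bar z$, and variance $2\rho\cosh(F/2)$. In this limit, the Cramér–Rao inequality gives $\mathcal F\ge N^2\bar z\tanh(F/2)$, while $\Sigma=F\bar z+O(\ln\rho)$. Letting $\rho\to\infty$ and then $F\to0$, and using Eq. (9), we obtain $\mathcal F/\Sigma\to N^2/2$. ∎
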